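# Short Proofs for Learning with Decidable Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner for a decidable language may conjecture enumerators ($W$-indices) or decision procedures ($C$-indices). Berger et al. (2020) showed that learning power depends on where $C$-indices are demanded, and they mapped the resulting 25 criteria. Their proof of the map applies the Operator Recursion Theorem six times and Kleene's Recursion Theorem once.

We give a short, self-contained proof that uses no recursion theorem. The three strict steps of the central hierarchy come from counting rejections, from Cantor's diagonal argument, and from adding the single language $\mathbb N$ to a class. We also settle three comparisons that the original theorems leave undecided. A last section derives the companion map for semantic convergence.

**Keywords:** inductive inference, characteristic index, memory restrictions, diagonalization

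## 1. Introduction

In the model of Gold (1967), a computable learner reads a listing of a language and conjectures a program after each datum. It succeeds if its conjectures settle on a correct program. For example, a learner that always conjectures the set of data seen so far succeeds on every finite language.

The program may be asked to enumerate the language or to decide it. These two kinds of hypothesis were compared by Gold (1967) and by Case and Lynes (1982). Berger et al. (2020) refined the comparison into five levels. A learner must output decision procedures

1. on all inputs;
2. on all data from target languages, while halting on all inputs;
3. on all data from target languages;
4. only in the limit; or
5. not at all, since an enumerator suffices.

They combine these levels with transductive ($\mathbf{Td}$), iterative ($\mathbf{It}$), set-driven ($\mathbf{Sd}$), partially set-driven ($\mathbf{Psd}$) and full-information ($\mathbf G$) access to the data. Write $\beta_i$ for the collection of classes of decidable languages learnable in mode $\beta$ at level $i$. Their main result is the hierarchy
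$$\mathbf G_1\subsetneq \mathbf G_2=\mathbf G_3\subsetneq \mathbf G_4\subsetneq \mathbf G_5$$
and its extension to a map of all 25 criteria. We prove it in the following form, drawn in Figure 1.

**Theorem 1.** *We have $\mathbf{Psd}_i=\mathbf G_i$ for all $i$. Order the other modes by $\mathbf{Td}<\mathbf{It}<\mathbf{Sd}<\mathbf G$. Then $\beta_i\subseteq\gamma_j$ if and only if $\beta\le\gamma$ and one of the following holds:*

- *(a) $i\le j$;*
- *(b) $(i,j)=(3,2)$ and $\gamma=\mathbf G$;*
- *(c) $\beta=\mathbf{Td}$, $2\le j<i\le4$ and $(\gamma,j)\ne(\mathbf{Td},2)$.*

$$
\begin{array}{ccccccc}
\mathbf{Td}_5&\to&\mathbf{It}_5&\to&\mathbf{Sd}_5&\to&\mathbf{Psd}_5=\mathbf G_5\\
\uparrow&&\uparrow&&\uparrow&&\uparrow\\
\mathbf{Td}_4&\to&\mathbf{It}_4&\to&\mathbf{Sd}_4&\to&\mathbf{Psd}_4=\mathbf G_4\\
\|&&\uparrow&&\uparrow&&\uparrow\\
\mathbf{Td}_3&\to&\mathbf{It}_3&\to&\mathbf{Sd}_3&\to&\mathbf{Psd}_3=\mathbf G_3\\
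\uparrow&\searrow&\uparrow&&\uparrow&&\|\\
\mathbf{Td}_2&\to&\mathbf{It}_2&\to&\mathbf{Sd}_2&\to&\mathbf{Psd}_2=\mathbf G_2\\
\uparrow&&\uparrow&&\uparrow&&\uparrow\\
\mathbf{Td}_1&\to&\mathbf{It}_1&\to&\mathbf{Sd}_1&\to&\mathbf{Psd}_1=\mathbf G_1
\end{array}
$$

*Figure 1: The 25 criteria. Arrows are strict inclusions.*

Most of the original proof, the only one we know of, is spent on six separations between levels. Each starts from a self-learning class and uses the Operator Recursion Theorem to build a language whose elements encode programs for that language.

We instead reserve the column $\{\langle e,x\rangle\mid x\in\mathbb N\}$ for defeating the $e$-th learner. Every datum then names the opponent, so no program needs its own index. This device is classical (see Jain et al., 1999). With it, the separations reduce to the following arguments.

- **Levels 4 and 5.** We list one more point of the column for each hypothesis that rejects some point of it (Theorem 5). This replaces three mutually recursive programs, and it defeats behaviorally correct learners as well.
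- **Levels 1 and 2, and levels 3 and 4.** One diagonal class gives both separations (Theorem 11), because a level-3 learner of $\mathbb N$ is already a level-1 learner. The second original construction is not needed.
- **Levels 2 and 3.** One class handles set-driven and iterative learners together (Theorem 9). Two points per column handle transductive learners (Theorem 10).

All thirteen theorems behind the original map follow from Section 3, including those stated against behaviorally correct learners. Those theorems do not decide whether $\mathbf{Td}_3\subseteq\mathbf{It}_2$, $\mathbf{Td}_3\subseteq\mathbf{Sd}_2$ or $\mathbf{It}_3\subseteq\mathbf{Sd}_2$. We show that the first two hold and the third fails.

The simulations and separations between modes (Theorems 6, 7, 12 and 13) use known arguments. We credit them where they occur and prove them in full. Section 4 treats the companion map and is not needed for Theorem 1.

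## 2. Preliminaries

### 2.1 Notation and Learning Criteria

Let $(\varphi_e)_{e\in\mathbb N}$ be a standard numbering of the partial computable functions. A number $q$ is a *$W$-index* for $W_q=\operatorname{dom}\varphi_q$. It is a *$C$-index* for $L$ if $\varphi_q$ is the characteristic function $\chi_L$. We say that $q$ *accepts* $y$ if $\varphi_q(y)=1$ and *rejects* $y$ if $\varphi_q(y)=0$. Fix an injective computable function $\operatorname{pad}$ with decidable range such that $\varphi_{\operatorname{pad}(q,n)}=\varphi_q$.

Let $\langle\cdot,\cdot\rangle$ be a computable bijection from $\mathbb N^2$ onto $\mathbb N\setminus\{0\}$. For $n\in\mathbb N\cup\{\infty\}$ put
$$I_e^n=\{\langle e,x\rangle\mid x\in\mathbb N,\ x\le n\}.$$
We call $I_e^\infty$ *column $e$* and list its points in the order $\langle e,0\rangle,\langle e,1\rangle,\dots$. The number $0$ lies in no column. If $A$ is finite, cofinite or a column, $\operatorname{ind}(A)$ is a $C$-index computed from the canonical description of $A$.

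Let $L_\#=L\cup\{\#\}$, where $\#$ is a pause. The *content* of a sequence is the set of numbers in it. A *text* for $L$ is an infinite sequence $T$ over $L_\#$ with content $L$, and $T[m]$ is its prefix of length $m$. We write $L_\#^*$ for the finite sequences over $L_\#$, $L_\#^{\le t}$ for those of length at most $t$, and $\varepsilon$ for the empty sequence. Finite sequences and finite sets are each identified with numbers by a computable bijection.

A *learner* is a partial computable function $h$. Its hypothesis $h^*(\sigma)$ after reading $\sigma$ depends on the mode.

- $\mathbf G$: $h^*(\sigma)=h(\sigma)$.
- $\mathbf{Psd}$: $h^*(\sigma)=h(\operatorname{content}(\sigma),|\sigma|)$.
- $\mathbf{Sd}$: $h^*(\sigma)=h(\operatorname{content}(\sigma))$.
- $\mathbf{It}$: $h^*(\varepsilon)=h(\varepsilon)$ and $h^*(\sigma x)=h(h^*(\sigma),x)$.
- $\mathbf{Td}$: $h^*(\varepsilon)={?}$, and $h^*(\sigma x)=h(x)$ unless $h(x)={?}$, in which case $h^*(\sigma x)=h^*(\sigma)$.

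The learner *$\mathbf{Bc}$-learns* $L$ if, on every text for $L$, all its hypotheses are defined and all but finitely many are correct. It *$\mathbf{Ex}$-learns* $L$ if they are also eventually constant. A subscript $C$ or $W$ specifies which indices count as correct.

The restriction $\mathbf{CInd}$ demands that all hypotheses on texts for target languages be $C$-indices, and $\tau(\mathbf{CInd})$ demands this on all texts. The symbol $?$, with which every transductive learner starts, is exempt but never correct. The prefix $\mathcal R$ demands a total learner. Square brackets denote the collection of learnable classes of *decidable* languages. Thus
$$
\begin{gathered}
\beta_1=[\tau(\mathbf{CInd})\mathbf{Txt}\beta\mathbf{Ex}_C],\qquad
\beta_2=[\mathcal R\mathbf{Txt}\beta\mathbf{CIndEx}_C],\qquad
\beta_3=[\mathbf{Txt}\beta\mathbf{CIndEx}_C],\\
\beta_4=[\mathbf{Txt}\beta\mathbf{Ex}_C],\qquad
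\beta_5=[\mathbf{Txt}\beta\mathbf{Ex}_W].
\end{gathered}
$$

### 2.2 Normal Forms

We need three standard facts. A sequence $\alpha\in L_\#^*$ is *locking* for a $\mathbf G$-learner $h$ on $L$ if the hypotheses $h(\alpha\rho)$, for $\rho\in L_\#^*$, are all correct and, in the case of $\mathbf{Ex}$, all equal.

**Lemma 2** (Blum and Blum, 1975). *If $h$ learns $L$, every $\sigma\in L_\#^*$ extends to a locking sequence.*

*Proof.* Otherwise, start from $\sigma$ and alternate two steps: extend within $L_\#^*$ to a wrong hypothesis (or, for $\mathbf{Ex}$, a wrong or changed one), and append the next entry of a fixed text for $L$. This builds a text for $L$ on which $h$ fails. ∎

**Lemma 3.** *Let a $\mathbf{Td}$-learner $h$ learn $L$. Then $h$ is defined on $L_\#$, and its values there other than $?$ are correct for $L$. For $\mathbf{Ex}$, these values are all equal. If $L\neq\emptyset$, then $h(x)\ne{?}$ for some $x\in L$.*

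*Proof.* Consider a text that repeats every member of $L_\#$ infinitely often. For the last claim, consider a text without pauses. ∎

**Lemma 4.** *We have $\mathbf{Td}_i\subseteq\mathbf{It}_i$, $\mathbf{Sd}_i\subseteq\mathbf{Psd}_i\subseteq\mathbf G_i$ and, for $i<5$, $\beta_i\subseteq\beta_{i+1}$.*

*Proof.* Three cases need comment. An iterative learner simulates a transductive one by starting with an index for $\emptyset$ and keeping its hypothesis on $?$.

For $\beta_4\subseteq\beta_5$, translate $C$-indices into $W$-indices injectively, so that an iterative learner can undo the translation.

For $\beta_1\subseteq\beta_2$, note that $h^*$ is total. Unless $\beta=\mathbf{It}$, the inputs arising from texts form a decidable set, and we output $0$ elsewhere. For $\mathbf{It}$, use the hypotheses $\operatorname{pad}(h^*(\sigma),\sigma)$. Start with $\sigma=\varepsilon$, and on datum $x$ replace $\sigma$ by $\sigma x$ only if $h^*(\sigma x)\ne h^*(\sigma)$. Output $0$ if the previous hypothesis is outside the range of $\operatorname{pad}$. ∎

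## 3. Levels of $C$-Index Output

We start at the top of the hierarchy. A decision procedure for a finite part of a column rejects some point of the column, while one for the whole column rejects none. We let the target grow with each rejecting hypothesis, so that the learner is wrong either way. All transductive learners constructed in this section answer $?$ on $\#$ and $0$.

**Theorem 5.** *We have $\mathbf{Td}_5\not\subseteq[\mathbf{TxtGBc}_C]$. In particular, $\mathbf{Td}_5\not\subseteq\mathbf G_4$.*

*Proof.* Given $e$, write a text $T_e$, one symbol per step, starting with $\langle e,0\rangle$. Meanwhile search, by dovetailing over the prefixes already written, for numbers $m$ such that $\varphi_e(T_e[m])$ rejects a point of column $e$. Whenever a new such $m$ is found, write the next point of the column. In all other steps write $\#$.

The content of $T_e$ is the decidable set $L_e=I_e^n$, where $n\le\infty$ is the number of such $m$. A $W$-index for $L_e$ is computable from $e$. Outputting it on each datum $\langle e,x\rangle$ learns $\{L_e\mid e\in\mathbb N\}$ transductively.

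But $\varphi_e$ fails on $T_e$. If $n<\infty$, only finitely many of its hypotheses reject $\langle e,n+1\rangle\notin L_e$. If $n=\infty$, infinitely many reject a member of $L_e$. ∎

Next come the inclusions. The first is the locking-sequence search of Schäfer-Richter (1984) and Fulk (1990). Running it with a clock also gives totality, for which Berger et al. cite Kötzing and Palenta (2016).

**Theorem 6.** *Every class in $\mathbf G_i$ has a total $\mathbf{Psd}$-learner of level $i$. Hence $\mathbf{Psd}_i=\mathbf G_i$ and $\mathbf G_3=\mathbf G_2$.*

*Proof.* Let $h$ be a $\mathbf G$-learner. Given $(D,t)$, call $\sigma\in D_\#^{\le t}$ a *candidate* if $h(\sigma)$ halts within $t$ steps and no $h(\sigma\rho)$ with $\rho\in D_\#^{\le t}$ halts within $t$ steps with a different value. Output $h(\sigma)$ for the least candidate, or a fixed index for $\emptyset$ if there is none. This learner is total. It copies hypotheses only from sequences over $D_\#$, so it inherits either $\mathbf{CInd}$ requirement.

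Consider a text for a target $L$. If $h$ is constant on the extensions of $\sigma$ in $L_\#^*$, then $h(\sigma)$ is correct, so $\sigma$ is locking. Hence each non-locking sequence is a candidate only finitely often, while each locking sequence is a candidate from some point on. The learner therefore converges to $h(\alpha)$ for the least locking sequence $\alpha$, which exists by Lemma 2. ∎

The second simulation is due to Kinber and Stephan (1995).

**Theorem 7.** *We have $\mathbf{It}_i\subseteq\mathbf{Sd}_i$, by a simulation that preserves totality.*

*Proof.* Let $h$ be iterative, and let $s(A)$ list $A$ increasingly with a pause after each element. Given $D$, compute $q=h^*(s(D))$. Output $q$ if $h(q,\#)=q$, and an index for $D$ otherwise. Totality and either $\mathbf{CInd}$ requirement are inherited.

If the target $L$ is finite, the output on $D=L$ is correct: in the first case $h$ converges to $q$ on the text $s(L)\#^\infty$. If $L$ is infinite, $h$ has converged on the text $s(L)$ to a correct $q$ after some prefix $s(D_0)$. Then $h(q,x)=q$ for all $x\in(L\setminus D_0)_\#$. So the output is $q$ whenever $D_0\subseteq D\subseteq L$. ∎

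A transductive learner never makes a wrong conjecture on a target, so a total learner can wait for its first answer. The first inclusion below is argued as in Berger et al.

**Theorem 8.** *We have $\mathbf{Td}_4\subseteq\mathbf{Td}_3\subseteq\mathbf{It}_2$.*

*Proof.* The first inclusion follows from Lemma 3. For the second, let $h$ be transductive. The iterative learner ignores initial pauses and stores the rest $\sigma$ of its input in the hypothesis $\operatorname{pad}(\operatorname{ind}(\emptyset),\sigma+1)$. At each step it runs $h$ for $|\sigma|$ steps on each number in $\sigma$. Once a run returns some $q\ne{?}$, it outputs $\operatorname{pad}(q,0)$. It repeats any hypothesis that is not of the storing form.

This learner is total and learns $\emptyset$. On a nonempty target, Lemma 3 shows that some $q$ is eventually found and is correct. All earlier hypotheses are $C$-indices for $\emptyset$. ∎

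Totality does restrict the three weaker modes. The next two proofs keep the case distinctions of Berger et al. (2020, Theorems 5 and 7). Here the partial learner finds out which case holds by running its opponent.

**Theorem 9.** *We have $\mathbf{It}_3\not\subseteq\mathbf{Sd}_2$.*

*Proof.* For each total $\varphi_e$, let $n_e$ be the least $n$ with $\varphi_e(I_e^n)=\varphi_e(I_e^{n+1})$, or $\infty$ if there is none. Put $I_e^{n_e}$ and $I_e^{n_e+1}$ into the class, where $\infty+1=\infty$. As a set-driven learner, $\varphi_e$ either confuses two finite targets or changes its mind forever on the column.

The iterative learner starts with $\operatorname{ind}(\emptyset)$, ignores pauses, and uses
$$
g(q,\langle e,x\rangle)=
\begin{cases}
\operatorname{ind}(I_e^\infty),&\text{if }x<n_e\text{ and }q=\operatorname{ind}(\emptyset);\\
\operatorname{ind}(I_e^x),&\text{if }x\ge n_e\text{ and }q\ne\operatorname{ind}(I_e^{x+1});\\
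q,&\text{otherwise.}
\end{cases}
$$
It tests $x<n_e$ by evaluating $\varphi_e$ on $I_e^0,\dots,I_e^{x+1}$, which halts for data from the class. Its hypotheses are $C$-indices. It reaches a final, correct hypothesis at the first point of an infinite target, and at the point $\langle e,n\rangle$ of a finite target $I_e^n$. ∎

**Theorem 10.** *We have $\mathbf{Td}_3\not\subseteq\mathbf{Td}_2$.*

*Proof.* For each total $\varphi_e$, let $a=\langle e,0\rangle$ and $b=\langle e,1\rangle$. If $\varphi_e(a)$ and $\varphi_e(b)$ are distinct and neither is $?$, put $\{a,b\}$ into the class. Otherwise put in $\{a\}$ and $\{b\}$. By Lemma 3, $\varphi_e$ fails in both cases. A partial learner, given $a$ or $b$, performs the same test and outputs $\operatorname{ind}(L)$ for the unique target $L$ containing its datum. ∎

The two remaining steps of the hierarchy share one construction. It is Cantor's argument, as used in function learning against learners all of whose hypotheses are total (see Zeugmann and Zilles, 2008).

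**Theorem 11.** *We have $\mathbf{Td}_2\not\subseteq[\tau(\mathbf{CInd})\mathbf{TxtGBc}_C]$ and $\mathbf{It}_4\not\subseteq[\mathbf{TxtGCIndBc}_C]$. In particular, $\mathbf{Td}_2\not\subseteq\mathbf G_1$ and $\mathbf{It}_4\not\subseteq\mathbf G_3$.*

*Proof.* Let $E$ be the set of $e$ such that $\varphi_e(\sigma)$ is a $C$-index for every $\sigma$. From any $e\in\mathbb N$ we can compute a program $c(e)$ that rejects everything outside column $e$, accepts $\langle e,0\rangle$, and on $\langle e,\sigma+1\rangle$ gives the opposite answer to the program $\varphi_e(\sigma)$. For $e\in E$, it decides a nonempty subset $L_e$ of column $e$ that $\varphi_e$ never conjectures.

So no $\tau(\mathbf{CInd})$-learner learns $\mathcal L=\{L_e\mid e\in E\}$. The total transductive learner $\langle e,x\rangle\mapsto c(e)$ shows that $\mathcal L\in\mathbf{Td}_2$.

Now consider $\mathcal L\cup\{\mathbb N\}$. It is in $\mathbf{It}_4$: simulate this transductive learner, but switch to $\operatorname{ind}(\mathbb N)$ on seeing $0$ and never leave that hypothesis. Every finite sequence begins a text for $\mathbb N$. A $\mathbf{CInd}$-learner for $\mathcal L\cup\{\mathbb N\}$ would therefore be a $\tau(\mathbf{CInd})$-learner for $\mathcal L$. ∎

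It remains to separate the modes. The next argument goes back to Schäfer-Richter (1984) and Fulk (1990). Berger et al. use the same search together with Kleene's Recursion Theorem.

**Theorem 12.** *We have $\mathbf{Psd}_1\not\subseteq[\mathbf{TxtSdBc}_W]$. In particular, $\mathbf G_1\not\subseteq\mathbf{Sd}_5$.*

*Proof.* For each $e$, search by dovetailing for an $n$ with $\langle e,n+1\rangle\in W_{\varphi_e(I_e^n)}$. Let $L_e=I_e^n$ for the first $n$ found, and $L_e=I_e^\infty$ if there is none. In the first case $\varphi_e(L_e)$ is wrong. In the second, no $\varphi_e(I_e^n)$ is correct for $L_e$. So the set-driven learner $\varphi_e$ fails on $L_e$.

Given $(D,t)$ with $\emptyset\ne D\subseteq I_e^\infty$, run the search for $t$ steps. Output $\operatorname{ind}(I_e^n)$ if it has returned $n$, and $\operatorname{ind}(I_e^\infty)$ otherwise. On all other inputs output $\operatorname{ind}(\emptyset)$. This learns every $L_e$ at level 1. ∎

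The last two examples are standard (Jain et al., 1999; Carlucci et al., 2007).

**Theorem 13.** *We have $\mathbf{Sd}_1\not\subseteq\mathbf{It}_5$ and $\mathbf{It}_1\not\subseteq\mathbf{Td}_5$.*

*Proof.* Take $\mathbb N\setminus\{0\}$ and all finite sets containing $0$. A set-driven learner outputs $\operatorname{ind}(D)$ if $0\in D$, and $\operatorname{ind}(\mathbb N\setminus\{0\})$ otherwise. An iterative learner for the class would have, for large $n$, the same hypothesis after $1,\dots,n$ as after $1,\dots,n+1$. Appending $0^\infty$ gives texts for two different targets with the same limit, a contradiction.

The class $\{\{0\},\{0,1\}\}$ is in $\mathbf{It}_1$: conjecture $\{0\}$ until $1$ appears. For a transductive learner $h$, Lemma 3 would make $h(0)$ correct for both languages. ∎

**Proof of Theorem 1.** Theorem 6 gives $\mathbf{Psd}_i=\mathbf G_i$. For $\beta\le\gamma$, the inclusions (a) follow from Lemma 4 and Theorem 7. Then (b) follows from Theorem 6, and (c) from Theorem 8.

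By (a), a non-inclusion persists when we raise the mode or level on its left, or lower them on its right. So Theorems 12 and 13 exclude $\beta>\gamma$. Now let $\beta\le\gamma$ and suppose that (a), (b) and (c) all fail. Then $i>j$, and one of the following rows applies.

| Case | Separation | Theorem |
|---|---|---|
| $i=5$ | $\mathbf{Td}_5\not\subseteq\mathbf G_4$ | 5 |
| $j=1$ | $\mathbf{Td}_2\not\subseteq\mathbf G_1$ | 11 |
| $\beta=\gamma=\mathbf{Td}$, $j=2$ | $\mathbf{Td}_3\not\subseteq\mathbf{Td}_2$ | 10 |
| $\beta\ge\mathbf{It}$, $i=4$ | $\mathbf{It}_4\not\subseteq\mathbf G_3$ | 11 |
| $\beta\ge\mathbf{It}$, $(i,j)=(3,2)$, $\gamma\le\mathbf{Sd}$ | $\mathbf{It}_3\not\subseteq\mathbf{Sd}_2$ | 9 |

In each case $\beta_i\not\subseteq\gamma_j$. ∎

## 4. Semantic Convergence to $C$-Indices

Write $\beta_{\mathrm{Bc}}=[\mathbf{Txt}\beta\mathbf{Bc}_C]$. The second map of Berger et al. states that
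$$\mathbf{Td}_4=\mathbf{Td}_{\mathrm{Bc}}\subsetneq\mathbf{It}_4\subsetneq\mathbf{Sd}_4,\qquad \mathbf{It}_{\mathrm{Bc}}=\mathbf{Psd}_{\mathrm{Bc}}=\mathbf G_{\mathrm{Bc}},$$
and that $\mathbf{Psd}_4=\mathbf G_4$ and $\mathbf{Sd}_{\mathrm{Bc}}$ are incomparable. Both then lie strictly between $\mathbf{Sd}_4$ and $\mathbf G_{\mathrm{Bc}}$.

After Theorems 1 and 12, one separation and the equalities remain. For the separation we move their mind-change construction into a column, which removes its use of the Operator Recursion Theorem. Patching a program with the data seen is a classical idea (Case and Smith, 1983).

**Theorem 14.** *We have $\mathbf{Sd}_{\mathrm{Bc}}\not\subseteq\mathbf G_4$.*

*Proof.* By Theorem 6 it suffices to defeat each total $\mathbf G$-learner $\varphi_e$. Begin with $\sigma=\varepsilon$. Having reached $\sigma$, call $m=|\sigma|$ a *start*. Append the shortest block $\langle e,2m+b\rangle\#^t$, with $b\in\{0,1\}$, after which the hypothesis differs from $\varphi_e(\sigma)$. Prefer $b=0$ in a tie.

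If such a block always exists, put the content of the resulting text into the class; $\varphi_e$ does not converge on this text. If none exists at some $\sigma$, put in both sets $\operatorname{content}(\sigma)\cup\{\langle e,2m+b\rangle\}$; then $\varphi_e$ converges to $\varphi_e(\sigma)$ on a text for each.

Each target in column $e$ consists of exactly one of $\langle e,2m\rangle$ and $\langle e,2m+1\rangle$ for every start $m$. Whether $m$ is a start is decided by evaluating $\varphi_e$ on finitely many sequences of length at most $m$.

On $\emptyset$, our learner outputs $\operatorname{ind}(\emptyset)$. On nonempty $D\subseteq I_e^\infty$, it outputs a program that rejects everything outside the column and treats $y=\langle e,2m+b\rangle$ as follows.

1. If $m$ is not a start, reject.
2. Otherwise, if $D$ contains $\langle e,2m\rangle$ or $\langle e,2m+1\rangle$, answer whether $y\in D$.
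3. Otherwise, search for the block appended at $m$ and answer whether it begins with $y$.

For data from a target, every answer given is correct. The search diverges only at the last start of a finite construction, and step 2 eventually covers that start. ∎

For the equalities we follow the arguments of Berger et al. They attribute the padding to Kötzing et al. (2017), and the partially set-driven construction to Doskoč and Kötzing (2020), after a communication from Sanjay Jain.

**Theorem 15.** *We have $\mathbf{It}_{\mathrm{Bc}}=\mathbf{Psd}_{\mathrm{Bc}}=\mathbf G_{\mathrm{Bc}}$ and $\mathbf{Td}_{\mathrm{Bc}}=\mathbf{Td}_4$.*

*Proof.* Let $h$ be a $\mathbf G$-learner. An iterative learner simulates it with the hypotheses $\operatorname{pad}(h(\sigma),\sigma)$.

A $\mathbf{Psd}$-learner outputs the following program on $(D,t)$. Given $x$, compute in parallel the entries $\varphi_{h(\sigma\rho)}(x)$ of a table with rows $\sigma\in D_\#^{\le t}$ and columns $\rho\in D_\#^{\le t}$. Answer $a$ once some row is filled with $a$ and every smaller row contains $a$.

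Let $\alpha$ be locking for the target $L$. By Lemma 2, each of the finitely many $\sigma<\alpha$ in $L_\#^*$ has a locking extension $\sigma\rho_\sigma$. Eventually $D_\#^{\le t}$ contains $\alpha$ and all $\rho_\sigma$. Then, for every $x$, row $\alpha$ is filled with $\chi_L(x)$ and every smaller row contains this value. So the program halts, and no row can produce a different answer.

Finally, let $h$ be a transductive $\mathbf{Bc}_C$-learner. If $h(\#)\ne{?}$, it learns at most one language by Lemma 3, and a constant learner suffices. Otherwise keep its answers $?$, and replace each other answer $h(x)$ by $h(y)$, where $y$ is least such that $h(x)$ accepts $y$ and $h(y)\ne{?}$. By Lemma 3, for $x$ in a target $L$ this search halts, $y$ depends only on $L$, and $h(y)$ is correct. ∎
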